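# Stopping Rules for Combinatorial Pure Exploration under Arbitrary Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

In combinatorial pure exploration, the rule that decides when to stop is often required to be correct however the base arms are sampled. Known rules with this property can need $w$ times as many observations as a fixed experiment, where the width $w$ is the largest number of base arms in which two super arms differ. Thompson Sampling was proposed as a way to remove this factor. We prove that a polynomial factor is unavoidable, and that the optimal one is $w^{2/3}$ up to logarithms. The upper bound holds for every family of super arms. The lower bound holds even for a deterministic sampling rule that is known in advance. We also show that the algorithm TS-Explore errs with probability at least $1/2-o(1)$ on some instances. Finally, we give a Thompson Sampling stopping rule that uses only the offline oracle and is correct under every sampling rule. Its instance-wise overhead is polylogarithmic whenever the sampling rule produces good allocations in polylogarithmically many time intervals.

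## 1. Introduction

In combinatorial pure exploration (Chen et al., 2014), a learner faces $m$ base arms with unknown means and a family $\mathcal I$ of subsets, called super arms. It pulls one base arm at a time and must name the super arm with the largest total mean, with error probability at most $\delta$. A typical example is finding the fastest route in a network by probing single links.

A policy consists of a sampling rule and a stopping rule. It is standard to ask that the stopping rule be correct under every sampling rule (Garivier & Kaufmann, 2016; Kaufmann & Koolen, 2021). The two parts can then be designed separately, and the stopping rule can be applied to data collected by a heuristic or by another system.

For large super arms, this requirement has been expensive. If base arm $i$ has $N_i$ observations, the empirical value of a set $U$ has standard deviation of order $(\sum_{i\in U}1/N_i)^{1/2}$ in a fixed experiment. The CLUCB rule of Chen et al. (2014) uses the radius $\sum_{i\in U}N_i^{-1/2}$, which can cost a factor $w$ in samples. Generalized likelihood ratio (GLR) rules lose the same factor through their thresholds.

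Wang & Zhu (2022) set out to recover this factor. Their algorithm TS-Explore perturbs the empirical means independently, so that the perturbation of a set has the smaller of the two sizes. However, their Lemma 4.6 treats the counts $N_i$ as fixed. Under adaptive sampling each empirical mean is slightly biased, and these biases add up over a set. We show that TS-Explore's own sampling can create enough bias to make it return a wrong answer. This leaves open the question behind their work: *how much more data than a fixed experiment does a stopping rule need, if it must be correct under arbitrary sampling?*

There are two difficulties. For an upper bound, the bias must be controlled on exponentially many super arms, and the sampling rule chooses which base arms remain poorly observed after seeing the noise. A union bound over super arms or over count vectors brings back the factor $w$. For a lower bound, it is not enough to make the empirical means biased, because a stopping rule that knows the sampling rule may undo the bias.

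We resolve the first difficulty by compression. If the counts are informative, then $\mathcal I$ has small VC dimension on the poorly observed arms. Every super arm therefore agrees on those arms with a member of a short list that is fixed before any data are seen, and it suffices to test that list. For the second, we let the sampling rule search its observations for a codeword of a fixed code. It abandons the arms of that codeword at the moment when the evidence for it is ambiguous.

Our main result is that the optimal worst-case overhead is $\tilde\Theta(w^{2/3})$ (Theorems 4.1 and 4.7). The hard sampling rule delivers one good allocation and then stops pulling some arms. For sampling rules that keep delivering good allocations, which may all be different, the idea of Wang and Zhu can be made to work. A repeated Thompson Sampling check is then efficient and has polylogarithmic overhead on every instance (Theorem 5.1). Almost logarithmically many good allocations are necessary for this (Proposition 5.2).

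## 2. Related Works

The best general guarantee we know for stopping under arbitrary sampling is an overhead of $\tilde O(w)$. It is attained by CLUCB and by the GLR rule with the thresholds of Kaufmann & Koolen (2021). Those thresholds grow linearly with the number of arms in a comparison. Both rules lose a factor $\Omega(w)$ already for two disjoint super arms sampled uniformly. GLR stopping is used in the combinatorial algorithms of Jourdan et al. (2021) and Tzeng et al. (2023), whose optimality concerns the limit $\delta\to0$.

A learner that controls the sampling can avoid the issue by committing to a design in each phase, as in Chen et al. (2017) and Katz-Samuels et al. (2020). The latter identify the Gaussian width as the measure of what a fixed design achieves. We use it as our benchmark, and Section 5 borrows their sequence of gap-normalized objectives. Stopping rules based on posterior distributions appear in Shang et al. (2020), Wang & Zhu (2022) and Kone & Jamieson (2026).

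The bias of adaptively sampled means is studied by Nie et al. (2018) and Shin et al. (2019). Khamaru et al. (2021) and Lin et al. (2023) show that estimating one coordinate in adaptive linear regression can cost a factor of the dimension. Madhow et al. (2023) meet a similar gap between sums and root sums of squares in policy evaluation. Our planned averages are a simple form of the online debiasing of Deshpande et al. (2018).

Two tools come from elsewhere. Lemma 4.6 is compression by boosting (Freund, 1995; Moran & Yehudayoff, 2016), used to complete a partial concept class in the sense of Alon et al. (2021). The lower bound combines the polynomial set system of Nisan & Wigderson (1994), a second moment computation of the kind used in combinatorial testing (Addario-Berry et al., 2010), and sequential threshold decoding (Polyanskiy et al., 2011).

## 3. Model Setting

### 3.1 Combinatorial Pure Exploration

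There are $m\ge2$ base arms. Each pull of arm $i$ returns an independent draw from a distribution on $[0,1]$ with mean $\mu_i$. The family $\mathcal I\subseteq2^{[m]}$ is known. We assume that each base arm lies in some super arm but not in all of them, since other base arms are irrelevant.

For $x\in\mathbb R^m$, write $x(S)=\sum_{i\in S}x_i$. With $\oplus$ denoting symmetric difference, let
$$w=\max_{S,S'\in\mathcal I}|S\oplus S'|,\qquad \|x\|=\max_{S,S'\in\mathcal I}\big(x(S)-x(S')\big).$$
Thus $\|x-\mu\|$ is the largest error that $x$ makes on a reward gap. The optimal super arm $S^*$ is unique. We put $\Delta_S=\mu(S^*)-\mu(S)$ and $\Delta=\min_{S\ne S^*}\Delta_S$, so $\Delta\le w$. The offline oracle $\mathsf{Oracle}(x)$ returns a maximizer of $x(S)$ over $\mathcal I$.

Products, quotients and square roots of vectors are coordinatewise, and $g$ is a standard Gaussian vector. The letters $c,C$ denote positive universal constants that may change from line to line. Numbered constants are fixed. The notation $\tilde O$ hides logarithmic factors.

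### 3.2 Sampling Rules, Stopping Rules and Overhead

A *sampling rule* chooses the next base arm from the history, possibly at random. We write $N(t)$ for the vector of counts after $t$ pulls. A *stopping rule* watches the history and may at some time output a super arm. In the analysis we let the sampling rule continue after that time.

The quality of a count vector is its Gaussian width
$$G(N)=\mathbb E\,\|g/\sqrt N\|,$$
with $G(N)=\infty$ if some count is zero. This is the expected size of a Thompson Sampling perturbation. Raising counts, or setting coordinates of $g$ to zero, can only decrease it, by Jensen's inequality. The same holds for every seminorm.

If $N$ is fixed in advance, the empirical means satisfy $\|\hat\mu-\mu\|\le C\sqrt{\log(e/\delta)}\,G(N)$ with probability $1-\delta$ (Lemma 4.4). So a fixed experiment finds $S^*$ once $G(N)$ is somewhat smaller than $\Delta$.

**Definition 3.1.** A stopping rule has *overhead $\beta$* under a sampling rule if the following holds on every instance with probability at least $1-\delta$. It outputs no wrong super arm, and it has stopped by the first time $t$ at which $G(N(t)/\beta)\le\Delta$. The number $\beta$ may depend on $\Delta$.

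If counts could be treated as fixed, the overhead would be logarithmic. The next theorem shows that treating them so is unsafe even for a natural sampling rule. Its proof is in Appendix A.

**Theorem 3.2.** *Fix parameters $0<\delta\le q\le0.1$ of TS-Explore, and break ties between least-pulled arms by a fixed priority order. There is a sequence of instances on which TS-Explore outputs a wrong super arm with probability at least $1/2-o(1)$.*

Hence the correctness claim in Theorem 4.1 of Wang & Zhu (2022) fails as stated. Our example does not concern their classic multi-armed case, or their variant with $2^m$ in place of $|\mathcal I|$.

## 4. A Stopping Rule with Optimal Overhead

### 4.1 Algorithm Framework

**Planned averages.** Take a time interval and a *plan* $n$, which is a vector of positive integers. Suppose arm $i$ is pulled $N_i$ times in the interval, with observations $X_{i,1},X_{i,2},\dots$. Define
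$$Y_i=\frac1{n_i}\sum_{u\le\min(N_i,n_i)}X_{i,u},\qquad \phi_i=\min(1,N_i/n_i).$$
The vector $Y$ estimates $\phi\mu$. Its denominators do not depend on the pulls made in the interval.

**Test vectors.** Fix a super arm $S_0$ and an order on $\mathcal I$. A *partial assignment* of size $s$ prescribes, for $s$ base arms, whether each belongs to the super arm. Let $C_1$ be the constant of Fact C.2. For an integer $v\ge1$, call a super arm *$v$-nameable* if it is the first one that satisfies some partial assignment of size at most $C_1v$.

Let $T$ be the least odd integer above $9\log m$. Let $\mathcal F_v$ consist of the vectors $\mathbf 1_H-\mathbf 1_{S_0}$, where $H$ is the coordinatewise majority of $T$ super arms that are $v$-nameable. Repetitions are allowed.

**Parameters.** For $r=1,2,\dots$, put
$$\gamma_r=w2^{-r},\qquad L_r=\log^2(2m)+\log(r/\delta),\qquad v_{r,\ell}=\lfloor2\gamma_r2^{\ell/2}\rfloor .$$
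Let $\ell_r$ be the least integer $\ell\ge0$ with $2^{\ell/2}\ge w^{1/3}/\gamma_r$. Then $\ell_r\le2r$, and $v_{r,\ell}\ge\ell-\ell_r+1$ for all $\ell\ge\ell_r$.

**Algorithm 1 (Compress-Stop).** For $r=1,2,\dots$:

1. Wait until the first time $t_r$ with $G(N(t_r))\le\gamma_r$.
2. For each $\ell\ge0$, form $(Y^\ell,\phi^\ell)$ on the interval $(0,t_r]$ with the constant plan $n_i=2^\ell$.
3. Let $\mathcal C_r$ be the set of $x\in[0,1]^m$ such that
$$|Y_i^\ell-\phi_i^\ell x_i|\le C_2\sqrt{L_r2^{-\ell}}\quad\text{for } i\in[m],\ 0\le\ell<\ell_r,\tag{1}$$
$$|\langle f,Y^k-\phi^kx\rangle|\le C_2\sqrt{L_r\,w\,v_{r,\ell}\,2^{-\ell}}\quad\text{for }\ell\ge\ell_r,\ k\in\{\ell,\ell+1\},\ f\in\mathcal F_{v_{r,\ell}}.\tag{2}$$
4. If $\mathcal C_r$ is nonempty and one super arm is the unique optimum under every $x\in\mathcal C_r$, output it.

### 4.2 Analysis of Compress-Stop

**Theorem 4.1.** *Let $C_2$ be a large enough constant. For every family $\mathcal I$, every $\delta\in(0,1)$ and every sampling rule, Compress-Stop has overhead*
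$$O\Big(w^{2/3}\big(\log^2m+\log\tfrac1\delta+\log\log\tfrac{4w}\Delta\big)\Big).$$

**Remark 4.2.** The bound contains no factor $\log|\mathcal I|$, which can be of order $w\log m$.

The proof also gives simultaneous confidence bounds.

**Corollary 4.3.** *With probability at least $1-\delta$, at every time $t\ge t_1$ the latest set $\mathcal C_r$ contains $\mu$, and each of its points estimates all reward gaps to within $C\sqrt{L_r}\,w^{1/3}G(N(t))$.*

We need three lemmas. The first says that planned averages are at least as concentrated as the averages of a fixed experiment.

**Lemma 4.4.** *Let $\sigma\le\sigma'$ be stopping times. Let a plan $n$, weights $a\in[0,1]^m$ and a seminorm $\|\cdot\|_*$ be determined at time $\sigma$. Form $(Y,\phi)$ on $(\sigma,\sigma']$. For $\eta\in(0,1)$, the probability that $\sigma'<\infty$ and*
$$\|a(Y-\phi\mu)\|_*>C\sqrt{\log(e/\eta)}\;\mathbb E_g\|g/\sqrt n\|_*$$
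*is at most $\eta$.*

*Proof.* Condition on the history at time $\sigma$. Draw the next $n_i$ rewards of each arm $i$ in advance, and let $Z_i$ be their average minus $\mu_i$. Rewards not yet revealed at time $\sigma'$ are independent of the history. So on $\{\sigma'<\infty\}$, the vector $Y-\phi\mu$ is the conditional expectation of $Z$ given the history at $\sigma'$. By Jensen's inequality, for $p\ge1$ the $p$-th moment of $\|a(Y-\phi\mu)\|_*$ on this event is at most $\mathbb E\|aZ\|_*^p$.

Each variable $a_i(X_{i,u}-\mu_i)$ is centered and lies in $[-1,1]$, so it is dominated in the convex order by a random sign. A random sign is in turn dominated by $\sqrt{\pi/2}$ times a standard Gaussian. Replacing the variables one at a time gives
$$\mathbb E\|aZ\|_*^p\le(\pi/2)^{p/2}\,\mathbb E\|g/\sqrt n\|_*^p .$$
Now apply Fact C.1 and Markov's inequality with $p=\log(e/\eta)$. ∎

A set $B\subseteq[m]$ is *shattered* if every subset of $B$ equals $S\cap B$ for some $S\in\mathcal I$.

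**Lemma 4.5.** *Suppose $G(N)\le\gamma$. Then $\sum_{i\in S\oplus S'}1/N_i\le2\gamma^2$ for all $S,S'\in\mathcal I$, and $\sum_{i\in B}N_i^{-1/2}\le\sqrt2\,\gamma$ for every shattered set $B$.*

*Proof.* Let $x=g/\sqrt N$. The first claim follows from
$$G(N)\ge\mathbb E|x(S)-x(S')|=\Big(\frac2\pi\sum_{i\in S\oplus S'}\frac1{N_i}\Big)^{1/2}.$$
For the second, set the coordinates of $x$ outside $B$ to zero. Since $B$ is shattered, the resulting vector has seminorm $\sum_{i\in B}|x_i|$. Hence $G(N)\ge\sqrt{2/\pi}\sum_{i\in B}N_i^{-1/2}$. ∎

**Lemma 4.6.** *We have $\log|\mathcal F_v|\le Cv\log^2(2m)$, and $\|f\|_2^2\le2w$ for all $f\in\mathcal F_v$. Suppose $A\subseteq[m]$ has no shattered subset of size above $v$. Then for every $S\in\mathcal I$, some $f\in\mathcal F_v$ agrees with $\mathbf 1_S-\mathbf 1_{S_0}$ on $A$.*

*Proof.* There are at most $(2m+1)^{C_1v}$ partial assignments of size at most $C_1v$, so $|\mathcal F_v|\le(2m+1)^{C_1vT}$. If $H$ is the majority of $S_1,\dots,S_T$, each element of $H\oplus S_0$ lies in more than half of the sets $S_j\oplus S_0$. Hence $|H\oplus S_0|\le2w$.

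For the last claim, give every element of $A$ weight one and repeat the following step for $j=1,\dots,T$. The sets $(S'\oplus S)\cap A$, for $S'\in\mathcal I$, form a class of VC dimension at most $v$. By Fact C.2, some $B\subseteq A$ with $|B|\le C_1v$ meets each of them that carries more than a quarter of the current weight. Let $S_j$ be the first super arm that agrees with $S$ on $B$. It is $v$-nameable, and $(S_j\oplus S)\cap A$ carries at most a quarter of the weight. Double the weights on this set.

The final total weight is at most $m(5/4)^T<2^{T/2}$. So no element of $A$ was doubled $T/2$ times or more, and the majority of $S_1,\dots,S_T$ agrees with $S$ on $A$. ∎

*Proof of Theorem 4.1 and Corollary 4.3.*

**Correctness.** Apply Lemma 4.4 to each constraint at $x=\mu$, using the seminorm $|y_i|$ or $|\langle f,y\rangle|$. Give each constraint in (1) the failure probability $\eta=\delta/(8mr^3)$. Give each constraint in (2) the failure probability
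$$\eta=\frac{\delta\,2^{-(\ell-\ell_r)}}{16r^2|\mathcal F_{v_{r,\ell}}|}.$$
Then $\log(e/\eta)$ is $O(L_r)$ in the first case and, by Lemma 4.6, $O(v_{r,\ell}L_r)$ in the second. So the right sides of (1) and (2) are large enough when $C_2$ is large.

The failure probabilities add up to at most $\sum_r\delta/(2r^2)\le\delta$. From now on, assume that $\mu\in\mathcal C_r$ whenever $t_r<\infty$. Then the rule can only output $S^*$.

**The size of $\mathcal C_r$.** Fix $r$ and $x\in\mathcal C_r$. Write $\nu=x-\mu$, $\gamma=\gamma_r$ and $N=N(t_r)$. Fix $S\in\mathcal I$ and put $d=\mathbf 1_S-\mathbf 1_{S_0}$. Since $\phi^\ell\to0$ as $\ell\to\infty$,
$$\langle d,\nu\rangle=\langle d,(1-\phi^{\ell_r})\nu\rangle+\sum_{\ell\ge\ell_r}\langle d,(\phi^\ell-\phi^{\ell+1})\nu\rangle.\tag{3}$$

The first term involves only arms with $N_i<2^{\ell_r}$. If there is such an arm, then $\ell_r\ge1$, and so $2^{\ell_r/2}\le\sqrt2\,w^{1/3}/\gamma$. Use (1) for both $x$ and $\mu$ with $\ell=\lfloor\log_2N_i\rfloor$, for which $\phi_i^\ell=1$. This gives
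$$|\nu_i|\le C\sqrt{\frac{L_r}{N_i}}\le C\sqrt{L_r}\,\frac{w^{1/3}}{\gamma}\cdot\frac1{N_i}.$$
Summing over $S\oplus S_0$ and using Lemma 4.5 bounds the first term by $C\sqrt{L_r}\,w^{1/3}\gamma$ in absolute value.

Now fix $\ell\ge\ell_r$. The vector $\phi^\ell-\phi^{\ell+1}$ vanishes outside $A_\ell=\{i:N_i<2^{\ell+1}\}$. By Lemma 4.5, a shattered subset of $A_\ell$ has at most $2\gamma2^{\ell/2}$ elements. So by Lemma 4.6, some $f\in\mathcal F_{v_{r,\ell}}$ agrees with $d$ on $A_\ell$. Using (2) for both $x$ and $\mu$,
$$|\langle d,(\phi^\ell-\phi^{\ell+1})\nu\rangle|=|\langle f,\phi^\ell\nu\rangle-\langle f,\phi^{\ell+1}\nu\rangle|\le C\sqrt{L_rw\gamma}\;2^{-\ell/4}.$$
These bounds form a geometric series, and $2^{-\ell_r/4}\le\sqrt\gamma\,w^{-1/6}$. Hence the sum in (3) is also at most $C\sqrt{L_r}\,w^{1/3}\gamma$ in absolute value.

Since $\|\nu\|\le2\max_S|\nu(S)-\nu(S_0)|$, there is a constant $C_3\ge2$ with
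$$\|x-\mu\|\le\epsilon_r:=C_3\sqrt{L_r}\,w^{1/3}\gamma_r\quad\text{for all }x\in\mathcal C_r.\tag{4}$$
If $t_r\le t<t_{r+1}$, then $\gamma_r<2G(N(t))$. So (4) proves Corollary 4.3.

**Stopping.** Let $r$ be the least index with $\epsilon_r<\Delta$. By (4), $S^*$ is the unique optimum under every $x\in\mathcal C_r$, so the rule stops by time $t_r$. Since $\epsilon_1\ge w\ge\Delta$, we have $r\ge2$ and $\epsilon_{r-1}\ge\Delta$. This gives
$$\gamma_r\ge\Delta/\sqrt\beta,\qquad\text{where }\beta=4C_3^2\,w^{2/3}L_r.$$
Therefore $G(N(t)/\beta)=\sqrt\beta\,G(N(t))\le\Delta$ implies $t\ge t_r$.

The same inequality reads $2^r\le\sqrt\beta\,w/\Delta$, which yields $r=O(\log(4w/\Delta)+L_1)$. Hence $L_r=L_1+\log r=O(L_1+\log\log(4w/\Delta))$, as required. ∎

The two terms of (3) explain the exponent. Arms with about $n$ pulls contribute at most about $\gamma^2\sqrt n$ when their errors are added one by one, as in CLUCB. They contribute at most about $\sqrt{w\gamma}\,n^{-1/4}$ when the test vectors are used. The two bounds meet at $w^{1/3}\gamma$. We next show that a sampling rule can force this value.

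### 4.3 A Matching Lower Bound

**Theorem 4.7.** *For every large enough prime $p$, there are a family with $w=2p$ and $m=p^2+p$, and a deterministic sampling rule, under which no stopping rule with $\delta\le0.1$ has overhead $cw^{2/3}$. This holds even if the stopping rule is designed for this sampling rule, and even if Definition 3.1 is required only on instances with $\Delta\ge1/w$.*

*Proof.* Asymptotic notation refers to $p\to\infty$. Put
$$b=\lfloor p^{1/3}\rfloor,\quad k=b^2,\quad R=\lceil3b/\log p\rceil,\quad h=k^{-2},\quad n=h^{-2}.$$

**The instances.** The base arms are the points of $\mathbb F_p^2$ and a set $S_0$ of $p$ further arms. The super arms are $S_0$ and the graphs $S_P$ of all polynomials $P$ of degree less than $R$. Two distinct graphs share fewer than $R$ points.

In all instances, each arm of $S_0$ has the constant reward $1/2+kh/(4p)$. In the *null instance*, every point of the plane is Bernoulli$(1/2)$, and $S_0$ is optimal.

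Fix $k$ disjoint blocks of $b$ elements of $\mathbb F_p$. A *codeword* is a pair $(P,A)$, where $A\subseteq S_P$ consists of one point above each block. The instance of this codeword raises the means of the arms in $A$ to $(1+h)/2$. Then $S_P$ has value $p/2+kh/2$, the set $S_0$ has value $p/2+kh/4$, and every other graph has value at most $p/2+Rh/2$. So $S_P$ is optimal. All these instances, and the null instance, have $\Delta=kh/4\ge1/w$.

Let $(P,A)$ and $(P',A')$ be independent uniform codewords. Suppose $P$ and $P'$ agree at $r_j$ elements of block $j$. Then $A$ and $A'$ share their point above that block with probability $r_j/b^2$, independently over blocks. So the conditional expectation of $e^{|A\cap A'|}$ is at most $\exp(2\sum_jr_j/b^2)$. Separating the case $P=P'$ gives
$$\mathbb E\,e^{|A\cap A'|}\le p^{-R}e^{2b}+e^{2R/b^2}=1+o(1).\tag{5}$$

**The sampling rule.** The rule is given a list of $K=\lceil e^{k/4}/4\rceil$ codewords $(P_j,A_j)$. It proceeds in rounds and pulls every base arm once per round. After round $s$ it computes
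$$\Lambda_j(s)=\prod_{i\in A_j}\prod_{u\le s}\big(1+h(2X_{i,u}-1)\big),$$
the likelihood ratio of instance $j$ to the null instance.

At the first round $s\le n$ in which some $\Lambda_j(s)\ge e^{k/4}$, the rule *selects* the least such $j$. From then on it cycles through the arms outside $A_j$. If no index is selected, it continues with full rounds.

Write $\mathbb P_j$ and $\mathbb P_0$ for the laws under instance $j$ and under the null instance. Let $E_j$ be the event that $j$ is selected in a round $s\in[n/4,n]$. We claim that some list satisfies
$$\frac1K\sum_j\mathbb P_j(E_j)\ge\frac34-o(1).\tag{6}$$

To see this, draw the first $n$ rewards of every arm in advance. Under $\mathbb P_j$, the variable $\log\Lambda_j(s)$ is a sum of $ks$ independent terms with mean $(1+o(1))h^2/2$ and variance $O(h^2)$. By Kolmogorov's inequality, with probability $1-O(1/k)$ it stays within $k/16$ of its mean for all $s\le n$. In that case it first reaches $k/4$ in a round in $[n/4,n]$.

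For $j'\ne j$, the process $\Lambda_{j'}$ is a submartingale under $\mathbb P_j$, and
$$\mathbb E_j\Lambda_{j'}(n)=(1+h^2)^{n|A_j\cap A_{j'}|}\le e^{|A_j\cap A_{j'}|}.$$
Choose the codewords independently and uniformly. By Doob's inequality and (5), the probability that some $\Lambda_{j'}$ with $j'\ne j$ reaches $e^{k/4}$ by round $n$ is at most $(K-1)e^{-k/4}(1+o(1))\le1/4+o(1)$. So (6) holds on average over lists. Fix a list for which it holds. The sampling rule is now deterministic.

**The counts are informative.** Let $t^*=m(p^2+1)n$. On $E_j$, at time $t^*$ the arms in $A_j$ have at least $n/4$ pulls, and all other arms have at least $p^2n$.

Put $x=g/\sqrt{N(t^*)}$. For every super arm $S$ we have $|x(S\setminus A_j)|\le h\|g\|_\infty$. For $S\ne S_{P_j}$ we have $|x(S\cap A_j)|\le2hR\|g\|_\infty$. Finally, $\mathbb E|x(A_j)|\le2h\sqrt k$. Since $\mathbb E\|g\|_\infty=O(\sqrt{\log p})$,
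$$G(N(t^*))\le Ch\big(\sqrt k+R\sqrt{\log p}\big)\le Chb.$$
As $\Delta=hb^2/4$, it follows that $G(N(t^*)/\beta)\le\Delta$ on $E_j$ for $\beta=cw^{2/3}$, if $c$ is small enough.

**Change of measure.** Suppose a stopping rule has this overhead. Let $O$ be the event that it outputs a super arm other than $S_0$ by time $t^*$. Definition 3.1 gives $\mathbb P_j(E_j\cap O)\ge\mathbb P_j(E_j)-\delta$.

On $E_j$, no arm of $A_j$ is pulled after the selection round $s$. So the likelihood ratio of the whole history up to $t^*$ equals $\Lambda_j(s)$, and
$$\Lambda_j(s)\le e^{k/4}(1+h)^k=(1+o(1))e^{k/4}.$$
The events $E_j$ are disjoint. Therefore, by (6),
$$\mathbb P_0(O)\ge(1-o(1))\,e^{-k/4}\sum_j\mathbb P_j(E_j\cap O)\ge\frac14\Big(\frac34-\delta\Big)-o(1)>0.1.$$
But $O$ is an error in the null instance. This is a contradiction. ∎

## 5. A Thompson Sampling-based Stopping Rule

The sampling rule of Theorem 4.7 never returns to the arms it abandons. We now show that the polynomial overhead disappears for sampling rules that produce good allocations repeatedly. Here we use the instance-wise benchmark
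$$\Gamma(N)=\mathbb E\max_{S\ne S^*}\frac{|x(S)-x(S^*)|}{\Delta_S},\qquad x=g/\sqrt N,$$
with $\Gamma(N)=\infty$ if some count is zero. It is the two-sided form of the objective of Katz-Samuels et al. (2020), and $\Gamma(N)\le G(N)/\Delta$. Call a time interval *$\beta$-good* if the counts $N$ of the pulls inside it satisfy $\Gamma(N/\beta)\le1$.

### 5.1 Algorithm Framework

In this section, for a small constant $c_0>0$, we set
$$J=\lceil\log_2w\rceil+2,\quad \epsilon_r=w2^{1-r},\quad L_r=\log\frac{2mr}\delta,\quad \gamma_r=\frac{c_0}{J\sqrt{L_r}},\quad M(t)=\Big\lceil8\log\frac{4t^2}\delta\Big\rceil.$$

**Algorithm 2 (TS-Stop).** Start with $\tilde\mu=0$. For $r=1,2,\dots$:

1. Let $\tilde S=\mathsf{Oracle}(\tilde\mu)$. If $\tilde\mu(\tilde S)-\tilde\mu(S)>\epsilon_r/2$ for all $S\ne\tilde S$, output $\tilde S$.
2. Cut the incoming pulls into $J$ consecutive *windows*, as follows. Let $N$ be the counts in the current window. At each time $t$ with all $N_i\ge1$, draw $M(t)$ fresh vectors $g$. A draw *passes* if both vectors $\theta=\tilde\mu\pm g/(\gamma_r\sqrt N)$ satisfy $\theta(\mathsf{Oracle}(\theta))-\theta(\tilde S)\le\epsilon_r$. Close the window if at least half of the draws pass.
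3. Let $N^j$ be the counts of window $j$, and let $\bar\mu$ be the empirical means of window 1. For $j\ge2$, form $(Y^j,\phi^j)$ on window $j$ with the plan $\lceil N^{j-1}/4\rceil$.
4. Put $a^j=\prod_{2\le j'<j}(1-\phi^{j'})$, and replace $\tilde\mu$ by $\sum_{j=2}^Ja^jY^j+a^{J+1}\bar\mu$.

Step 2 checks the same sampled reward gaps as TS-Explore. Steps 3 and 4 remove the bias. Each window supplies the plan for the next one, and whatever part of a plan is not carried out passes its weight to later windows.

### 5.2 Analysis of TS-Stop

**Theorem 5.1.** *Let $r^*=\lfloor\log_2(4w/\Delta)\rfloor$ and $\beta=C\log^2(2w)\log(2mr^*/\delta)$. For every family, instance and sampling rule, the following holds with probability at least $1-\delta$. TS-Stop outputs no wrong super arm, and it has stopped once the history contains $Jr^*$ disjoint $\beta$-good intervals. It makes $O(\log(2t/\delta))$ oracle calls at time $t$, and $m+1$ further calls per stage.*

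For example, if every block of $t_0$ consecutive pulls is $\beta$-good, the rule stops after $O(t_0\log(2w)\log(4w/\Delta))$ pulls. The allocations in different blocks need not resemble each other.

*Proof.* Step 1 needs the second best super arm. It is found with $m$ oracle calls, each forcing one coordinate to differ from $\tilde S$. This gives the count of oracle calls.

In stage $r$, define
$$D_S=\epsilon_r+\tilde\mu(\tilde S)-\tilde\mu(S),\qquad\|x\|_r=\max_S\frac{|x(S)-x(\tilde S)|}{D_S},\qquad G_r(N)=\mathbb E\|g/\sqrt N\|_r .$$
A draw passes exactly when $\|g/\sqrt N\|_r\le\gamma_r$.

**When windows close.** If $G_r(N)\le\gamma_r/4$, a draw passes with probability at least $3/4$, by Markov's inequality.

Conversely, suppose it passes with probability at least $1/4$. A centered Gaussian variable with standard deviation $\sigma$ lies in $[-\gamma_r,\gamma_r]$ with probability at most $\gamma_r/\sigma$. So the parameter $\sigma$ of Fact C.1 is at most $4\gamma_r$. That fact then gives $G_r(N)\le\gamma_r+\sigma\sqrt{2\log4}\le8\gamma_r$.

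By Hoeffding's inequality, outside an event of probability $\sum_te^{-M(t)/8}\le\delta/2$, a window closes only when $G_r(N)\le8\gamma_r$, and it closes at the latest when $G_r(N)\le\gamma_r/4$. Assume this from now on.

**The error of one stage.** Let $\tilde\mu'$ be the new estimate. Since $\sum_{j=2}^Ja^j\phi^j+a^{J+1}=1$,
$$\tilde\mu'-\mu=\sum_{j=2}^Ja^j(Y^j-\phi^j\mu)+a^{J+1}(\bar\mu-\mu).\tag{7}$$
We give each of the following $J-1+m$ bounds the failure probability $\delta/(4r^2(J+m))$. Over all stages these add up to at most $\delta/2$.

The weights $a^j$, the plan and the seminorm are all determined when window $j$ opens. By Lemma 4.4, the $j$-th term in (7) has seminorm at most $C\sqrt{L_r}\cdot2G_r(N^{j-1})\le C\sqrt{L_r}\,\gamma_r$.

For the last term, let $\kappa_i$ be the seminorm $\|\cdot\|_r$ of the $i$-th unit vector. Then $\|x\|_r\le w\max_i\kappa_i|x_i|$ for all $x$. From $G_r(N^J)\le8\gamma_r$ we get $N_i^J\ge\kappa_i^2/(128\gamma_r^2)$. If $a_i^{J+1}>0$, then arm $i$ fell short of every plan, so
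$$N_i^1\ge4^{J-1}N_i^J\ge4^{J-1}\kappa_i^2/(128\gamma_r^2).$$
The right side is determined when the stage begins. So Fact C.3 gives $\kappa_i|\bar\mu_i-\mu_i|\le C\sqrt{L_r}\,\gamma_r2^{-J}$ for all such arms. As $w\le2^J$, the last term also has seminorm at most $C\sqrt{L_r}\,\gamma_r$.

For small enough $c_0$, we conclude that
$$\|\tilde\mu'-\mu\|_r\le CJ\sqrt{L_r}\,\gamma_r\le1/16.\tag{8}$$

**Induction over stages.** Let $\xi=\tilde\mu-\mu$ at the start of stage $r$. We claim that
$$|\xi(S)-\xi(S^*)|\le(\epsilon_r+\Delta_S)/2\quad\text{for all }S\in\mathcal I.\tag{9}$$
For $r=1$ this says $\Delta_S\le w$. If (9) holds at stage $r$, then $\tilde\mu(S^*)-\tilde\mu(S)$ lies between $(\Delta_S-\epsilon_r)/2$ and $(3\Delta_S+\epsilon_r)/2$. Hence
$$0\le\tilde\mu(\tilde S)-\tilde\mu(S^*)\le\frac{\epsilon_r}2,\qquad\Delta_{\tilde S}\le\epsilon_r,\qquad\frac{\epsilon_r+\Delta_S}2\le D_S\le2(\epsilon_r+\Delta_S).\tag{10}$$
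By (8), the new error $\xi'$ satisfies
$$|\xi'(S)-\xi'(S^*)|\le(D_S+D_{S^*})/16\le(\epsilon_{r+1}+\Delta_S)/2.$$
This proves (9) for all $r$.

The first inequality in (10) shows that step 1 can only output $S^*$. By (9), it does so as soon as $\Delta>2\epsilon_r$, which holds after $r^*$ completed stages.

Finally, (10) gives $\Delta_S+\Delta_{\tilde S}\le2D_S$, and so $G_r(N)\le2\Gamma(N)$. Take $\beta\ge(8/\gamma_{r^*})^2$. In a stage $r\le r^*$, a window that contains a whole $\beta$-good interval has $G_r(N)\le\gamma_r/4$ and closes. So, until the rule stops, some window closes during every $\beta$-good interval. After $Jr^*$ such intervals, $r^*$ stages are complete. ∎

The number of good intervals cannot be made constant. The following result is proved in Appendix B.

**Proposition 5.2.** *For every integer $J\ge1$ and every $\beta\ge1$, there is a family of two super arms with $w\le(CJ\beta)^{2J}$ on which no stopping rule has the following guarantee: for every instance and sampling rule, with probability at least $0.9$, it outputs no wrong super arm and has stopped once the history contains $J$ disjoint $\beta$-good intervals.*

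In particular, a polylogarithmic $\beta$ requires $\Omega(\log w/\log\log w)$ good intervals.

## 6. Conclusions

We determined the worst-case cost of stopping under arbitrary sampling in combinatorial pure exploration. Relative to the Gaussian width of a fixed experiment, it is $w^{2/3}$ up to logarithmic factors. Known rules pay $w$, and independent perturbations of the empirical means do not by themselves remove this cost. When good allocations recur, an efficient Thompson Sampling rule brings the cost down to a polylogarithmic factor on every instance.

Three questions remain open. Compress-Stop is not computationally efficient, and we do not know whether its overhead can be reached with polynomially many oracle calls. We do not know whether Theorem 4.1 holds with the instance-wise benchmark $\Gamma$ in place of $G/\Delta$. Finally, our hard family has $m$ of order $w^2$, and the optimal overhead in terms of $m$ alone may be smaller than $m^{2/3}$.

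## A. The Proof of Theorem 3.2

**The algorithm.** TS-Explore first pulls every arm once. At each later time $t$, let $L=\log(12|\mathcal I|^2t^2/\delta)$ and $\hat S=\mathsf{Oracle}(\hat\mu)$. Let $z_q$ be the upper $q$-quantile of the standard normal distribution, and put $\sigma^2=L/z_q^2$.

The algorithm draws $M=\lceil L/q\rceil$ vectors $\theta^k$ with independent coordinates $\theta_i^k\sim\mathcal N(\hat\mu_i,\sigma^2/N_i)$. If $\hat S$ is optimal under all of them, it outputs $\hat S$. Otherwise it takes the pair $(k,S)$ maximizing $\theta^k(S)-\theta^k(\hat S)$, and pulls a least-pulled arm of $S\oplus\hat S$.

**The instance.** Let $n\to\infty$. There are three groups of base arms:

- $U$ has $n$ Bernoulli$(1/2)$ arms, which come first in the priority order.
- $V$ has $n$ arms with constant reward $1/2-1/n$.
- $B$ has $n^2$ arms with a constant reward $\lambda$, chosen below.

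The super arms are $S_0=B\cup V$, $S^*=B\cup U$, and $S_i=V\cup\{i\}$ for $i\in U$.

We consider the first $n^{0.8}$ rounds after the initial pulls. In these rounds $L=(6+o(1))\log n$, so $\sigma=(1+o(1))\sigma_0$ with $\sigma_0^2=6\log n/z_q^2$. Let $\Psi$ be the standard normal distribution function. Choose $u>0$ with $\Psi(u)=e^{-q/8}$, and put $\lambda=u\sigma_0/n$.

Then $\mu(S^*)=\mu(S_0)+1$, while every $S_i$ is worse than $S_0$ under both $\mu$ and $\hat\mu$. So $S^*$ is optimal. Let
$$D=\hat\mu(S^*)-\hat\mu(S_0)=1+\sum_{i\in U}(\hat\mu_i-\tfrac12),\qquad Z_k=-\theta^k(B).$$
We have $\hat S=S_0$ whenever $D<0$, and $\theta^k(S_i)-\theta^k(S_0)=Z_k+\theta_i^k$.

**An auxiliary process.** Consider a process that draws the same samples but never stops. In each round it pulls the arm $I$ that maximizes $\max_k(Z_k+\theta_i^k)$ among the arms of $U$ pulled only once so far. Let $D_s$ be the value of $D$ after $s$ rounds. We establish three properties of this process and then compare it with TS-Explore.

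*(i) Sizes of the samples.* By Gaussian tail bounds, with probability $1-o(1)$, in all rounds and for all $k$,
$$\max_{i\in U}|\theta_i^k|\le\log^2n,\qquad|\theta^k(S^*)-\theta^k(S_0)-D|\le n^{0.55}.$$
Also, with probability $1-o(1)$, the largest $\theta_i^k$ over $i\in U$ always belongs to an arm pulled once. Indeed, each of the at least $n/2$ such arms exceeds $\sigma\sqrt{1.8\log n}$ independently with probability $n^{-0.9+o(1)}$. An arm pulled twice exceeds it with probability at most $n^{-1.8+o(1)}$, and there are at most $n^{1.6+o(1)}$ samples of such arms in total.

*(ii) The first quiet round.* Call a round *quiet* if $\max_kZ_k\le n^{0.6}$, and *silent* if $\max_kZ_k\le-n^{0.6}$. The variables $Z_k\sim\mathcal N(-un\sigma_0,n^2\sigma^2)$ are independent over samples and rounds. So a round is quiet with probability
$$\Psi(u+o(1))^M=n^{-3/4+o(1)}.$$
A quiet round is silent with conditional probability $(1-O(n^{-0.4}))^M=1-o(1)$. Hence, with probability $1-o(1)$, the first quiet round $\tau$ lies in $[n^{0.7},n^{0.8}]$ and is silent.

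*(iii) The drift of $D$.* By the central limit theorem, $-n^{0.8}\le D_0<-n^{0.45}$ with probability $1/2-o(1)$. Assume this event, and condition on the history before some round.

For $y\in\{0,1\}$, let $U_y$ be the set of arms of $U$ pulled once whose reward was $y$. Both sets have size $n/2+O(n^{0.8})$. Put
$$W_y=\max_k\max_{i\in U_y}(Z_k+\theta_i^k-y).$$
Then $I\in U_1$ exactly when $W_1+1>W_0$.

Define $W_y'$ in the same way on a fixed subset of $U_y$ of size $\min(|U_0|,|U_1|)$. By symmetry among the arms of $U_y$, we have $\mathbb P(W_y\ne W_y')=O(n^{-0.2})$.

Given $(Z_k)$, the variables $W_0'$ and $W_1'$ are independent with a common continuous law. This law gives mass at least $1/2$ to the points within $\log^2n$ of $\max_kZ_k$. Cover these points by at most $3\log^2n$ disjoint unit intervals. By the Cauchy–Schwarz inequality, both variables fall in the same interval with probability at least $1/(12\log^2n)$. By symmetry,
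$$\mathbb P(I\in U_1)\ge\frac12+\frac1{24\log^2n}-O(n^{-0.2}).$$

A second pull changes $D$ by $-1/4$ in expectation for an arm of $U_1$, and by $+1/4$ for an arm of $U_0$. The change is at most $1/2$ in absolute value. So by Azuma's inequality and a union bound, with conditional probability $1-o(1)$,
$$D_s\le D_0+n^{0.45}-\frac{cs}{\log^2n}<-\frac{cs}{\log^2n}\quad\text{for all }s\le n^{0.8}.$$

**Comparison with TS-Explore.** All three properties hold together with probability $1/2-o(1)$. On this event, TS-Explore makes the same pulls as the auxiliary process before round $\tau$, by induction. Indeed, in such a round $D<0$, so $\hat S=S_0$. The sampled gap of $S^*$ is at most $n^{0.55}$, while some $S_i$ has a sampled gap of at least $n^{0.6}-\log^2n$. By (i), the largest gap belongs to $S_I$. All arms of $S_I\oplus S_0=B\cup\{I\}$ have one pull, so the priority order picks $I$.

Round $\tau$ is silent, so every $S_i$ has a negative gap in every sample. Also $D_{\tau-1}\le-n^{0.65}$, so the same is true of $S^*$. TS-Explore therefore outputs $S_0\ne S^*$. ∎

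## B. The Proof of Proposition 5.2

Put
$$b=\lceil2304J\beta\rceil,\quad k=\lfloor b^J/(9J)\rfloor,\quad n_j=b^{J-j},\quad h^2=1/(4b^{J-1}).$$
Then $k\ge b^J/(18J)$ and $h^2\sum_{j=1}^Jn_j\le1/2$.

The super arm $S_1$ consists of the leaves of $k$ complete $b$-ary trees of depth $J$. The super arm $S_0$ consists of equally many other arms, with constant rewards that add up to $|S_1|/2+kh/4$. So $w=2kb^J\le b^{2J}$.

The sampling rules keep one current node in each tree, initially the root. Interval $j$ has three steps:

1. Pull every arm $n_j$ times.
2. Move each current node to one of its children.
3. Pull $2b^J$ more times every arm that is not below a current node.

The counts in each interval satisfy $\sum_i1/N_i\le2k$. So if $\Delta=kh/4$, then $\Gamma(N)^2\le2k/\Delta^2=128b^{J-1}/k\le1/\beta$, and all $J$ intervals are $\beta$-good.

We compare two experiments with Bernoulli leaves. Both have $\Delta=kh/4$.

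- Under $\mathbb Q$, one uniformly random leaf of each tree is *planted* and has mean $(1+h)/2$. The other leaves have mean $1/2$. The sampling rule is the fixed schedule that walks toward the planted leaves. Here $S_1$ is optimal.
- Under $\mathbb P$, all leaves have mean $1/2$, so $S_0$ is optimal. Let $\Lambda_i$ be the product of $1+h(2X-1)$ over the observations of leaf $i$ so far. The sampling rule picks a child with probability proportional to the sum of $\Lambda_i$ over the leaves below it.

By Bayes' rule, each move has the same conditional law under $\mathbb P$ and $\mathbb Q$. So do the observations in step 3. Only step 1 contributes to the Kullback–Leibler divergence.

Consider one tree at the start of interval $j$. There are $s=bn_j$ leaves below its current node. Under $\mathbb Q$, the posterior law of the planted leaf is $\pi_i\propto\Lambda_i$ on these leaves, independently over trees. The divergence contributed by step 1 is at most the corresponding $\chi^2$ divergence, which equals
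$$\big((1+h^2)^{n_j}-1\big)\sum_i\pi_i^2\le2h^2n_j\sum_i\pi_i^2.$$

Let $i^*$ be the planted leaf, so that $\mathbb E_{\mathbb Q}\sum_i\pi_i^2=\mathbb E_{\mathbb Q}\pi_{i^*}$. Given $i^*$, the variables $\Lambda_i$ are independent, with $\mathbb E\Lambda_{i^*}\le e^{1/2}$ and $\mathbb E\Lambda_i^{-1}\le e$ for $i\ne i^*$. By the inequality between harmonic and arithmetic means,
$$\mathbb E_{\mathbb Q}\pi_{i^*}\le\mathbb E\Big[\Lambda_{i^*}\cdot\frac1{(s-1)^2}\sum_{i\ne i^*}\Lambda_i^{-1}\Big]\le\frac{e^{3/2}}{s-1}\le\frac9s.$$

Summing over trees and intervals gives $\mathrm{KL}(\mathbb Q\|\mathbb P)\le18kJh^2/b\le1/2$. By Pinsker's inequality, the two histories are at total variation distance at most $1/2$. But a stopping rule with the stated guarantee outputs $S_1$ by the end of interval $J$ with probability at least $0.9$ under $\mathbb Q$, and at most $0.1$ under $\mathbb P$. This is a contradiction. ∎

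## C. Standard Facts

**Fact C.1** (Gaussian concentration; Boucheron et al., 2013). Let $Z$ be a centered Gaussian vector and $\|\cdot\|_*$ a seminorm. Let $\sigma$ be the largest standard deviation of $\langle f,Z\rangle$ over all $f$ with $|\langle f,\cdot\rangle|\le\|\cdot\|_*$. Each of the events $\|Z\|_*\ge\mathbb E\|Z\|_*+u$ and $\|Z\|_*\le\mathbb E\|Z\|_*-u$ has probability at most $e^{-u^2/(2\sigma^2)}$. Since $\sigma\le\sqrt{\pi/2}\,\mathbb E\|Z\|_*$, it follows that $(\mathbb E\|Z\|_*^p)^{1/p}\le C\sqrt p\,\mathbb E\|Z\|_*$ for all $p\ge1$.

**Fact C.2** (ε-nets; Haussler & Welzl, 1987; Blumer et al., 1989). There is a constant $C_1$ with the following property. For every class of subsets of a finite set with VC dimension at most $v\ge1$, and every probability measure on that set, some set of at most $C_1v$ points meets every member of the class whose measure exceeds $1/4$.

**Fact C.3** (Maximal Hoeffding inequality). Let $\bar X_u$ be the average of the first $u$ terms of an i.i.d. sequence in $[0,1]$ with mean $\mu$. For all $n,x>0$,
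$$\mathbb P\Big(\sup_{u\ge n}|\bar X_u-\mu|>x\Big)\le2e^{-2nx^2}.$$
This follows from Hoeffding's lemma and Doob's inequality for the reverse martingale $(\bar X_u)$.
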